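# Sharp Mesh Dependence of Trust-Region Interior-Point SQP Algorithms for Problems with Linear State Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region interior-point SQP algorithms of Dennis, Heinkenschloss, and Vicente were designed for discretized optimal control problems, but their convergence theory concerns a fixed discretization. We determine how the worst-case number of accepted steps grows with the number $N$ of control cells. We assume a linear state equation, a feasible starting point, controls that are free or confined to $[0,1]$, and mesh-independent $L^2$ bounds on the problem constants and model Hessians.

Let $\epsilon$ be the stopping tolerance and let $\epsilon^2N$ be large. The worst case has exact order $N^{1/2}\epsilon^{-1}$ if the steps need only give a fraction of Cauchy decrease, and exact order $N^{1/4}\epsilon^{-3/2}$ for the conjugate-gradient steps proposed with the algorithms. For those steps, quadratic objectives, and fixed $\epsilon\le1/6$, the order is $N^{1/5}$ up to a factor $(\log N)^{1/2}$. If the gradient, apart from a Tikhonov term, is Lipschitz from $L^2$ to $L^q$, the last two exponents of $N$ become $1/(2q)$ and $1/(2q+1)$. The lower bounds hold with exact Hessians.

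We also give one strongly convex point-tracking problem for the three-dimensional Poisson equation that takes $h^{-3/7+o(1)}$ steps on dyadic meshes of width $h$. Its reference control is unbounded and its state equation is solved exactly. A componentwise damping of the step removes the dependence on the mesh.

**Keywords.** trust-region methods, interior-point algorithms, Coleman–Li scaling, mesh independence, worst-case complexity, optimal control.

**AMS subject classifications.** 49M37, 90C06, 90C30, 90C60

## 1. Introduction

We consider the problem

$$
\begin{array}{rl}\text{minimize}& f(y,u)\\ \text{subject to}& C(y,u)=0,\quad a\le u\le b,\end{array}\tag{1}
$$

where $y$ is a state and $u\in\mathbb R^N$ holds the values of a control on $N$ cells of equal measure. Dennis, Heinkenschloss, and Vicente [3] proposed trust-region interior-point (TRIP) SQP algorithms for (1), building on the affine scaling of Coleman and Li [2] and on [4]. They proved first-order convergence for all tangential steps that give a fraction of Cauchy decrease. Their implementation uses a conjugate-gradient iteration that stops when it meets a bound or the boundary of the trust region.

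The analysis in [3] uses Euclidean norms, while the computations use the discrete $L^2$ norm for the controls. For fixed $N$ the difference is immaterial. However, the proof of [3, Lemma 6.1] relies on the fact that no component of a vector exceeds its norm. In the discrete $L^2$ norm this holds only up to a factor $\sqrt N$. We ask how much of this factor is really present in the iteration count.

We answer the question for linear state equations and feasible starting points, under Assumptions A.1–A.4 below. When the reduced gradient is only Lipschitz in $L^2$, the worst-case numbers of accepted steps are as follows.

| Steps | Objective | Worst case | Theorems |
|---|---|---|---|
| any with Cauchy decrease | general | $\Theta(N^{1/2}\epsilon^{-1})$ | 4.1, 5.1 |
| conjugate gradient | general | $\Theta(N^{1/4}\epsilon^{-3/2})$ | 4.2, 5.2 |
| conjugate gradient | quadratic, fixed $\epsilon\le 1/6$ | $\Omega(N^{1/5})$, $O(N^{1/5}\sqrt{\log N})$ | 4.3, 5.3 |
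| damped componentwise | general | $O(\epsilon^{-2})$ | 7.1 |

In the first three rows $\epsilon^2N$ is large. The lower bounds need the permitted Lipschitz constant and initial gap to exceed certain absolute constants. For conjugate-gradient steps they hold for all uniformly bounded model Hessians and for all four trust regions of [3].

The exponent $1/4$ comes from a balance. A cell with a very large gradient shortens the step for all cells, but that step also moves the cell toward its bound, where the scaling suppresses it. New obstructing cells must therefore be created continually, and they must be created by the short steps themselves. For a quadratic objective the gradient also changes at a rate of controlled variation, which lowers the exponent to $1/5$.

The closest earlier work is the function-space theory of affine scaling. Ulbrich, Ulbrich, and Heinkenschloss [14] prove global convergence when the gradients are bounded in $L^\infty$. Ulbrich and Ulbrich [13] show by example that keeping a Newton step interior by a scalar step length can force very short steps near a solution, and they use a pointwise projection instead. The observation that scalar truncation is dangerous in function space is theirs. We know of no earlier result that determines the resulting growth of the iteration count.

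Mesh independence is known for gradient projection [8] and for semismooth Newton methods [7]. Mesh-dependent growth for primal-dual active set methods is studied in [9]. Dimension-dependent lower bounds for other interior-point methods, in linear programming, appear in [10] and [12]. The basic count of trust-region steps by their decrease is standard; see [5].

We write $u[i]$ for the $i$th component of $u$ and reserve the subscript $k$ for iterations. We use

$$
\langle u,v\rangle=\frac1N\sum_iu[i]v[i],\qquad \|u\|_q=\Big(\frac1N\sum_i|u[i]|^q\Big)^{1/q},\qquad \|u\|=\|u\|_2 .
$$

Thus $\|u\|\le\|u\|_q\le\|u\|_\infty\le N^{1/q}\|u\|_q$ for $q\ge2$. Gradients refer to this inner product. Products, quotients, and absolute values of vectors are componentwise, and diagonal matrices are identified with their diagonals. Also $x_+=\max\{x,0\}$ and $\log_+x=\log\max\{x,1\}$.

Sections 2 and 3 describe the problems and the algorithms. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 treats a fixed control problem, Section 7 gives the damped step, and Section 8 concludes.

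## 2. Structure of the problem

Let $C$ be affine, let its partial Jacobian $C_y$ be nonsingular, and let $C(y_0,u_0)=0$. Denote the solution of the state equation by $y(u)$ and put $F(u)=f(y(u),u)$.

At a feasible point the quasi-normal component of [3] vanishes, by condition (4) of that paper, and the tangential component preserves feasibility. So all iterates satisfy the state equation. The multipliers and the penalty parameter then drop out of the actual and predicted reductions, and the algorithms can be written in terms of $F$.

Each index $i$ is either *bounded*, with $(a[i],b[i])=(0,1)$, or *free*, with $(a[i],b[i])=(-\infty,\infty)$. The scaling is

$$
D(u,g)[i]=\begin{cases}u[i]& i\text{ bounded},\ g[i]\ge0,\\ 1-u[i]& i\text{ bounded},\ g[i]<0,\\ 1& i\text{ free}.\end{cases}
$$

For these bounds the scaling analyzed in [3] and the one implemented there coincide. At an iterate $u_k$ we set

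$$
g_k=\nabla F(u_k),\qquad D_k=D(u_k,g_k),\qquad v_k=D_k^2g_k,\qquad \chi_k=\|D_kg_k\|.
$$

Then $\langle g_k,v_k\rangle=\chi_k^2$ and $\|v_k\|\le\chi_k$. We also define

$$
w_k[i]=\begin{cases}D_k[i]\,|g_k[i]|& i\text{ bounded},\\0& i\text{ free},\end{cases}\qquad M_k=\|w_k\|_\infty\le\sqrt N\,\chi_k .\tag{2}
$$

Two elementary facts will be used repeatedly.

**(F1)** If $0\le tM_k<1$, then $D(u_k-tv_k,g_k)=(1-tw_k)D_k$.

**(F2)** Fix a feasible $u$ and $\lambda\ge0$, and write $D=D(u,g)$. The $i$th components of $Dg$, $D^2g$, and $D(D|g|-\lambda)_+$ are 1-Lipschitz functions of $g[i]$. Indeed, they are continuous and piecewise linear, with slopes in $[-1,1]$.

## 3. The algorithms and general assumptions

The trust regions of [3] have the form $|s|_k\le\delta_k$. In the decoupled approach $|s|_k=\|S_k^{-1}s\|$, where $S_k=I$ or $S_k=D_k$. In the coupled approach the squared norm of the state step $-C_y^{-1}C_us$ is added to $|s|_k^2$. In all four cases

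$$
\|s\|\le|s|_k\le\nu\|D_k^{-1}s\|,\tag{3}
$$

with $\nu=1$ or $\nu^2=1+\|C_y^{-1}C_u\|^2$.

Let $H_k$ be the symmetric reduced model Hessian, and put

$$
pred_k(s)=-\langle g_k,s\rangle-\tfrac12\langle s,H_ks\rangle,\qquad ared_k(s)=F(u_k)-F(u_k+s).
$$

A step $s$ is *admissible* if $|s|_k\le\delta_k$ and $\sigma_k(a-u_k)\le s\le\sigma_k(b-u_k)$. Algorithm 5.1 of [3] takes the following form.

**ALGORITHM 3.1.**

1. Choose $a<u_0<b$, $\epsilon,\beta\in(0,1]$, $\alpha_1,\eta,\sigma\in(0,1)$, and $0<\delta_0,\delta_{min}\le\delta_{max}$.
2. For $k=0,1,\dots$ do
   - 2.1 If $\chi_k\le\epsilon$, stop.
   - 2.2 Choose $\sigma_k\in[\sigma,1)$ and an admissible $s_k$ such that $pred_k(s_k)\ge\beta\,pred_k(-tv_k)$ for every admissible step $-tv_k$ with $t\ge0$.
   - 2.3 If $ared_k(s_k)\ge\eta\,pred_k(s_k)$, set $u_{k+1}=u_k+s_k$ and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$. Otherwise set $u_{k+1}=u_k$ and $\delta_{k+1}=\alpha_1|s_k|_k$.

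We denote by $T$ the number of steps accepted before the algorithm stops.

The step $-tv_k$, $t\ge0$, is admissible exactly when

$$
t\le\tau_k:=\min\{\delta_k/|v_k|_k,\ \sigma_k/M_k\}.
$$

By a *CG step* we mean the output of Algorithm 7.1 or 7.2 of [3], which adapt the truncated conjugate-gradient method [11]. Only two properties of these steps are needed. First, they satisfy Step 2.2. Second, the first inner iteration gives

$$
\tau_k\langle v_k,H_kv_k\rangle<\chi_k^2\quad\Longrightarrow\quad s_k=-\tau_kv_k.\tag{4}
$$

Fix $q\in[2,\infty)$. Our assumptions are the following.

**A.1** The problem has the structure described in Section 2.

**A.2** $F$ is continuously differentiable, and $F(u_0)-F(u)\le\Delta$ for all feasible $u$.

**A.3** $\nabla F(u)=\gamma u+G(u)$, where $0\le\gamma\le L$ and $\|G(u)-G(u')\|_q\le(L-\gamma)\|u-u'\|$ for all feasible $u,u'$.

**A.4** For all $k$, $\|H_k\|\le B$ and (3) holds.

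Assumption A.3 implies that $\nabla F$ is $L$-Lipschitz in $\|\cdot\|$, and for $q=2$ it says nothing more. Larger $q$ expresses smoothing by the state and adjoint equations.

The letters $c$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $q,L,\Delta,B,\nu$ and on the parameters of the algorithm, but not on $N$ or $\epsilon$. We put

$$
\Lambda=\epsilon^qN,\qquad \mathcal L=\log(2+\epsilon^2N),\qquad M_*=1+\frac{L+B}{1-\eta},\qquad\underline\delta=\min\{\delta_0,\delta_{min}\}.
$$

## 4. Upper bounds

Assumptions A.1–A.4 hold throughout this section. They give

$$
|ared_k(s)-pred_k(s)|\le\tfrac12(L+B)\|s\|^2,\qquad pred_k(-tv_k)\ge\tfrac12t\chi_k^2\quad(0\le t\le1/M_*).\tag{5}
$$

### 4.1. Steps with a fraction of Cauchy decrease

**LEMMA 4.1.** *Every accepted step satisfies $ared_k(s_k)\ge c\min\{\epsilon^2,\chi_k^2/M_k\}$.*

*Proof.* Let $\widehat M_k=\max\{M_k,M_*\}$. By (3), $|v_k|_k\le\nu\chi_k$. Hence Step 2.2 and (5) give

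$$
pred_k(s_k)\ge\frac\beta2\min\Big\{\frac{\sigma\chi_k^2}{\widehat M_k},\frac{\delta_k\chi_k}{\nu}\Big\}.\tag{6}
$$

If $s_k$ is rejected, then $\frac12(L+B)|s_k|_k^2>(1-\eta)pred_k(s_k)$. Since $\delta_k\ge|s_k|_k$, it follows from (6) that

$$
|s_k|_k\ge c\chi_k/\widehat M_k^{1/2}\ge c\chi_k/\widehat M_k.
$$

A rejection changes neither $\chi_k$ nor $\widehat M_k$, so $\delta_k\ge\min\{\underline\delta,c\chi_k/\widehat M_k\}$ at every iteration. In particular, only finitely many consecutive steps are rejected. Inserting this bound in (6) and using $\chi_k>\epsilon$ proves the lemma. □

**THEOREM 4.1.** *Algorithm 3.1 satisfies $T\le\kappa(\epsilon^{-2}+N^{1/2}\epsilon^{-1})$.*

*Proof.* By (2), $\chi_k^2/M_k\ge\epsilon/\sqrt N$. Apply Lemma 4.1 and A.2. □

### 4.2. Conjugate-gradient steps

Call a step *blocked* if $M_k\ge M_*$ and $s_k=-t_kv_k$ with $t_k=\sigma_k/M_k$.

**LEMMA 4.2.** *Suppose that CG steps are used.*

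(i) *If $M_k\ge M_*$, then $s_k=-t_kv_k$ with $t_k=\tau_k<1/M_k$. This step is accepted, and $ared_k(s_k)\ge\frac\eta2t_k\chi_k^2$.*

(ii) *Every accepted step that is not blocked decreases $F$ by at least $c\epsilon^2$.*

*Proof.* If $M_k\ge M_*$, then $\tau_k(L+B)<1-\eta$, so (4) applies. By (5),

$$
|ared_k(s_k)-pred_k(s_k)|\le\tfrac12(1-\eta)\tau_k\chi_k^2\le(1-\eta)pred_k(s_k).
$$

This proves (i).

If $M_k<M_*$, then (ii) follows from Lemma 4.1. If $M_k\ge M_*$, no step has been rejected at the current point, so $\delta_k\ge\underline\delta$. A step that is not blocked then has $t_k\ge\underline\delta/(\nu\chi_k)$, and (i) gives a decrease of at least $c\epsilon$. □

A *run* is a sequence of consecutive blocked steps with $\sum t_k\chi_k^2\le\epsilon^2$. Divide the accepted steps, in order, into groups. Each group consists of a longest possible run, which may be empty, and one further step. The last group may be incomplete. By Lemma 4.2 every complete group decreases $F$ by at least $c\epsilon^2$. Therefore

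$$
T\le\kappa\epsilon^{-2}(1+\text{the largest length of a run}).\tag{7}
$$

For the rest of this section we fix a nonempty run and number its steps $k=0,\dots,n-1$. We have

$$
\sum_kt_k\le1,\qquad\sum_kt_k\|v_k\|^2\le\epsilon^2,\qquad\sum_kt_k\|v_k\|\le\epsilon,\qquad M_k\le\frac{\epsilon^2N}\sigma.\tag{8}
$$

The first two inequalities use $\chi_k>\epsilon$ and $\|v_k\|\le\chi_k$. The third follows from them by the Cauchy–Schwarz inequality. The fourth holds because $t_k\chi_k^2\ge\sigma M_k/N$ by (2).

Let $z_k=(G(u_{k+1})-G(u_k))/t_k$. Then

$$
g_{k+1}=(1-\gamma t_kD_k^2)g_k+t_kz_k,\qquad 0\le1-\gamma t_kD_k^2\le1.\tag{9}
$$

Let $\varsigma_k[i]=1$ if $g_k[i]\ge0$, and $\varsigma_k[i]=-1$ otherwise. Choose an index $i_k$ with $w_k[i_k]=M_k$, and define

$$
Y_k=D_k[i_k]\,\big(\varsigma_k[i_k]\,z_{k-1}[i_k]\big)_+,\qquad 1\le k\le n-1.
$$

This measures how fast the obstruction at step $k$ was growing during step $k-1$.

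**LEMMA 4.3.** *For every $m\ge1$,*

$$
n\le\kappa\Big(\mathcal L+m+\sum_{k=1}^{n-1}\log\big(1+t_{k-1}Y_k/m\big)\Big).
$$

*Proof.* We first show that

$$
M_k\le\frac{M_{k-1}}{1+\sigma}+t_{k-1}Y_k.\tag{10}
$$

Let $i=i_k$. By (9),

$$
M_k\le D_k[i]\big(\varsigma_k[i]g_{k-1}[i]\big)_++t_{k-1}Y_k.
$$

If $\varsigma_k[i]\ne\varsigma_{k-1}[i]$, the first term vanishes. Otherwise, by (F1), it equals $w(1-tw)$ with $w=w_{k-1}[i]$ and $t=t_{k-1}$. Then (10) follows from

$$
w(1-tw)\le\frac w{1+tw}\le\frac{M_{k-1}}{1+tM_{k-1}}\le\frac{M_{k-1}}{1+\sigma}.
$$

Put $P_k=\log(1+M_k/m)$ and $c_\sigma=\log\frac{2+2\sigma}{2+\sigma}>0$. From (10) and $\log(1+x+x')\le\log(1+x)+\log(1+x')$ we get

$$
P_k\le P_{k-1}-c_\sigma\mathbf 1_{\{M_{k-1}\ge m\}}+\log(1+t_{k-1}Y_k/m).
$$

We have $P_k\ge0$, and $P_0\le\kappa\mathcal L$ by (8). Summation therefore bounds the number of $k\le n-2$ with $M_k\ge m$ as claimed. Each step with $M_k<m$ has $t_k>\sigma/m$, so there are at most $m/\sigma$ such steps. □

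**THEOREM 4.2.** *With CG steps,*

$$
T\le\kappa\epsilon^{-2}\big(\mathcal L+\Lambda^{1/(2q)}\big).
$$

*In particular, $T\le\kappa(\epsilon^{-2}+N^{1/4}\epsilon^{-3/2})$ for $q=2$.*

*Proof.* By A.3, $Y_k\le\|z_{k-1}\|_\infty\le LN^{1/q}\|v_{k-1}\|$. By (8), the sum in Lemma 4.3 is at most $L\Lambda^{1/q}/m$. Take $m=\max\{1,\Lambda^{1/(2q)}\}$ and use (7). For $q=2$ we have $\mathcal L\le\kappa(1+\Lambda^{1/4})$. □

### 4.3. Quadratic objectives

We next show that the directions $v_k$ have small total variation along a run, however many steps it contains. A weight is needed to absorb the transient at the start. Define

$$
\Theta_k=t_0+\dots+t_k,\qquad\omega_k=\Theta_k^{3/4}\le1,
$$

and let quantities with index $-1$ be zero.

**LEMMA 4.4.** $\displaystyle\sum_{k=0}^{n-1}\|\omega_kv_k-\omega_{k-1}v_{k-1}\|\le\kappa\epsilon\mathcal L.$

*Proof.* Change first $u_k$ to $u_{k+1}$, and then $g_k$ to $g_{k+1}$. By (F1) and (F2),

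$$
v_{k+1}=(1-t_kw_k)^2v_k+r_k,\qquad\|r_k\|\le\|g_{k+1}-g_k\|\le Lt_k\|v_k\|.\tag{11}
$$

Hence $\|v_k\|\le\exp(L)\|v_j\|$ for $j\le k$. With (8) this gives $\|v_k\|\le\exp(L)\,\epsilon\,\Theta_k^{-1/2}$, and so

$$
\sum_k(\omega_k-\omega_{k-1})\|v_k\|\le\exp(L)\,\epsilon\int_0^1\tfrac34\,t^{-3/4}\,dt\le\kappa\epsilon.\tag{12}
$$

For $\lambda\ge1$ let $p_k^\lambda=D_k(w_k-\lambda)_+$, so that $0\le p_k^\lambda\le|v_k|$. On the support of $p_k^\lambda$ we have $0<1-t_kw_k\le1-t_k\lambda$. Applying (F1) and (F2) again,

$$
\|p_{k+1}^\lambda\|\le(1-t_k\lambda)\|p_k^\lambda\|+Lt_k\|v_k\|.
$$

Multiply by $\omega_k$ and sum by parts. By (8) and (12),

$$
\lambda\sum_k\omega_kt_k\|p_k^\lambda\|\le\sum_k(\omega_k-\omega_{k-1})\|p_k^\lambda\|+L\epsilon\le\kappa\epsilon.\tag{13}
$$

If $2\lambda<w\le4\lambda$, then $w^2\le8\lambda(w-\lambda)$. Since $w_k|v_k|=D_kw_k^2$, it follows that

$$
w_k|v_k|\le2|v_k|+8\sum_\lambda\lambda p_k^\lambda,
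$$

where $\lambda$ runs over the powers of two in $[1,\epsilon^2N/\sigma]$. There are at most $\kappa\mathcal L$ of these, so (8) and (13) give

$$
\sum_k\omega_kt_k\|w_kv_k\|\le\kappa\epsilon\mathcal L.\tag{14}
$$

By (11), $\|v_{k+1}-v_k\|\le2t_k\|w_kv_k\|+Lt_k\|v_k\|$. The lemma now follows from (8), (12), (14), and the identity

$$
\omega_kv_k-\omega_{k-1}v_{k-1}=(\omega_k-\omega_{k-1})v_k+\omega_{k-1}(v_k-v_{k-1}).\qquad\square
$$

**THEOREM 4.3.** *If $F$ is quadratic, not necessarily convex, and CG steps are used, then*

$$
T\le\kappa\epsilon^{-2}\big(\mathcal L+\mathcal L^{1/2}\Lambda^{1/(2q+1)}\big).
$$

*Proof.* Now $z_k=-Av_k$ for a fixed matrix $A$ with $\|As\|_q\le L\|s\|$. Define the vector

$$
R=\sum_{k=0}^{n-1}|\omega_kz_k-\omega_{k-1}z_{k-1}|.
$$

By Minkowski's inequality and Lemma 4.4, $\|R\|_q\le\kappa\epsilon\mathcal L$. That is,

$$
\sum_iR[i]^q\le\kappa\mathcal L^q\Lambda.\tag{15}
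$$

For $x,x'\ge0$ we have $\log(1+xx')\le x+\log_+x'$. Hence

$$
\log\Big(1+\frac{t_{k-1}Y_k}m\Big)\le\frac{mt_{k-1}}{\omega_{k-1}}+\log_+\frac{\omega_{k-1}Y_k}{m^2}.\tag{16}
$$

The first terms on the right sum to at most $m\int_0^1t^{-3/4}dt=4m$. We sum the second terms one cell at a time.

Fix a bounded index $i$. Split $\{1,\dots,n-1\}$ into the maximal intervals $J_1,J_2,\dots$ on which $\varsigma_k[i]$ is constant, and put

$$
V_l=\max_{k\in J_l}\big(\varsigma_k[i]\,\omega_{k-1}z_{k-1}[i]\big)_+ .
$$

We claim that

$$
\sum_lV_l\le R[i].\tag{17}
$$

For $l\ge2$ the sign changes at the first index $k$ of $J_l$, so $\varsigma_k[i]z_{k-1}[i]\ge0$ by (9). Thus there is a term $x_l=\omega_{k-1}z_{k-1}[i]$ with $k\in J_l$ and $\varsigma_k[i]x_l=V_l$. The same holds for $l=1$ if $V_1>0$. If $V_1=0$, take for $x_1$ the zero term with index $-1$. The terms $x_l$ occur in order and have weakly alternating signs. With $x_0=0$ we obtain $R[i]\ge\sum_l|x_l-x_{l-1}|\ge\sum_l|x_l|$, which is (17).

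Within $J_l$ the number $D_k[i]\le1$ is nonincreasing, by (F1). It is multiplied by $1-\sigma_k\le1-\sigma$ whenever $i_k=i$. So at the $(j+1)$st index $k\in J_l$ with $i_k=i$,

$$
\omega_{k-1}Y_k\le(1-\sigma)^jV_l.
$$

Use $\log_+x\le x\mathbf 1_{\{x>1\}}$, sum the geometric series, and apply (17). This gives

$$
\sum_{k:\,i_k=i}\log_+\frac{\omega_{k-1}Y_k}{m^2}\le\frac{R[i]}{\sigma m^2}\mathbf 1_{\{R[i]>m^2\}}\le\frac1\sigma\Big(\frac{R[i]}{m^2}\Big)^q.
$$

Summing over $i$ and using (15), (16), and Lemma 4.3, we find

$$
n\le\kappa\big(\mathcal L+m+\mathcal L^q\Lambda\,m^{-2q}\big).
$$

Take $m=\max\{1,(\mathcal L^q\Lambda)^{1/(2q+1)}\}$. Since $q/(2q+1)<1/2$, the result follows from (7). □

## 5. Lower bounds

Each example has a single state $\xi$, which is an affine function of $u$ and serves as a clock. The examples are thus of the form (1), with $\nu\le2$ for all four trust regions. Exact Hessians satisfy A.4 whenever $B\ge L$.

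In Sections 5.1 and 5.2 the indices $i\le\lfloor N/2\rfloor$ are bounded and start at $1/2$. The other indices are free and start at $0$. Let $e$ be the vector of norm one that is a positive constant on the free indices and zero elsewhere. Then $\|e\|_q\le\sqrt2$. The state is $\xi=\langle e,u\rangle$.

### 5.1. Steps with a fraction of Cauchy decrease

**THEOREM 5.1.** *Let $q=2$ and $\epsilon^2N\ge\kappa$. There is a convex quadratic problem satisfying A.1–A.3 with $L=1$ and $\Delta=9$, and an execution of Algorithm 3.1 with exact Hessians and $\beta=1$, for which $T\ge N^{1/2}/(12\epsilon)$.*

*Proof.* Let $F(u)=\frac12(4-\epsilon\xi)^2+\epsilon N^{-1/2}u[1]$ and $M=\epsilon\sqrt N/2$. Take

$$
s_k=(6\epsilon/M)e=12N^{-1/2}e
$$

as long as $\xi_k\le1/\epsilon$. These steps are admissible for large $N$, and they leave $u[1]=1/2$ unchanged.

The free part of $g_k$ is $-\vartheta_ke$ with $3\epsilon\le\vartheta_k\le4\epsilon$. Thus $M_k=M$ and $9\epsilon^2\le\chi_k^2\le17\epsilon^2$. By convexity, no admissible step along $-v_k$ predicts a decrease above $17\epsilon^2/M$. For $M\ge18$,

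$$
pred_k(s_k)\ge18\epsilon^2/M-18\epsilon^4/M^2\ge17\epsilon^2/M.
$$

So Step 2.2 is satisfied. The steps are accepted because the model is exact, and $\xi_k=12k/\sqrt N$. □

### 5.2. Conjugate-gradient steps

CG steps cannot leave an obstructing cell in place. The next example therefore switches on new cells as the clock advances.

**THEOREM 5.2.** *There are absolute constants $L$ and $\Delta$ with the following property. If $\Lambda\ge\kappa$, there is a $C^\infty$ problem satisfying A.1–A.3 on which every execution of Algorithm 3.1 with CG steps and A.4 has*

$$
T\ge\tfrac1{20}\,\epsilon^{-2}\Lambda^{1/(2q)}.
$$

*Proof.* Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(0,3)$ and equals one on $[1,2]$. Put

$$
m=\Lambda^{1/(2q)},\qquad\zeta=\frac\epsilon{4m},\qquad r=\lfloor4m/\epsilon^2\rfloor+1.
$$

We have $m\le\Lambda^{1/4}$ and $\Lambda\le\epsilon^2N$. Hence $r\le5N\Lambda^{-3/4}\le\lfloor N/2\rfloor$ for large $\Lambda$. Let $\Phi(\xi)$ be the vector with components $\varphi(\xi/\zeta+2-i)$ for $1\le i\le r$, and zero for $i>r$. Define

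$$
F(u)=\tfrac12(4-\epsilon\xi)^2+m\langle\Phi(\xi),u\rangle .
$$

On the feasible set $F\ge0$, and $F(u_0)\le9$ for large $\Lambda$. So A.2 holds.

The Hessian acts by

$$
\nabla^2F(u)s=\big(\epsilon^2+m\langle\Phi'',u\rangle\big)\langle e,s\rangle e+m\langle\Phi',s\rangle e+m\langle e,s\rangle\Phi'.
$$

At most three components of $\Phi'$ and $\Phi''$ are nonzero. So, for feasible $u$ and an absolute constant $\kappa_0$,

$$
m\|\Phi'\|_q\le\frac{\kappa_0m}{\zeta N^{1/q}}=4\kappa_0,\qquad m|\langle\Phi'',u\rangle|\le\frac{\kappa_0m}{N\zeta^2}=\frac{16\kappa_0m^3}{\epsilon^2N}\le16\kappa_0 .
$$

This proves A.3 with $\gamma=0$ and an absolute constant $L$.

The gradient is

$$
\nabla F(u)=-\vartheta e+m\Phi(\xi),\qquad\vartheta=\epsilon(4-\epsilon\xi)-m\langle\Phi',u\rangle .
$$

For large $\Lambda$ we have $m|\langle\Phi',u\rangle|\le\kappa_0m/(N\zeta)\le4\kappa_0\epsilon\Lambda^{-1/2}\le\epsilon$. Thus

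$$
0\le\xi\le1/\epsilon\quad\Longrightarrow\quad2\epsilon\le\vartheta\le5\epsilon.\tag{18}
$$

Take $\Lambda$ so large that $m\ge4M_*$. We prove by induction that, for $k\le m/(20\epsilon^2)$, the algorithm does not stop and accepts a step $-t_kv_k$ with $t_k\le4/m$.

Suppose this holds for all $j<k$. Then $\xi_{j+1}-\xi_j=t_j\vartheta_j$. By (18), the $\xi_j$ increase and $\xi_k\le20\epsilon k/m\le1/\epsilon$. In particular $\chi_k\ge2\epsilon$.

Let $i=\lfloor\xi_k/\zeta\rfloor+1\le r$, so that $g_k[i]=m$. This component has moved only at steps $j$ with $\xi_j>(i-2)\zeta>\xi_k-2\zeta$. By (18), the lengths $t_j$ of these steps sum to at most $\zeta/\epsilon$. Its total displacement is therefore at most $m\zeta/\epsilon=1/4$. Hence $u_k[i]\ge1/4$ and $M_k\ge m/4$. Lemma 4.2(i) completes the induction. □

**REMARK 5.1.** It is noted in [3] that convergence persists when $D_k$ is replaced by $D_k^p$ with $p\ge1/2$. The choice $p=1/2$ has a worse dependence on the mesh than $p=1$. Its direction is $-D_kg_k$, and admissibility requires $t|g_k[i]|<1$ at every bounded index, however close that component is to its bound.

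Take $F(u)=\frac12(4-\epsilon\xi)^2+N^{1/q-1}u[1]$. Its initial gradient is bounded in $L^q$ independently of $N$, and $g_k[1]=N^{1/q}$ for all $k$. If $N^{1/q}\ge M_*$, the proof of Lemma 4.2(i) shows that every CG step is $-t_kD_kg_k$ with $t_k<N^{-1/q}$. Thus $T\ge N^{1/q}/(4\epsilon^2)$ on a convex quadratic problem.

### 5.3. Quadratic objectives

From here through Section 6, all indices are bounded and $u_0[i]=1/2$. We consider

$$
F(u)=\tfrac12\|u-u^d\|^2+\tfrac12\xi^2,\qquad\xi=\langle\psi,u-u_0\rangle,\qquad\psi\ge0.\tag{19}
$$

The gradient is $u-u^d+\xi\psi$. So A.3 holds with $\gamma=1$ and any $L\ge1+\|\psi\|_q\|\psi\|$.

In the next lemma the cells in $E$ drive the clock. A cell $i\notin E$ obstructs the step shortly after the clock passes a threshold $\theta_i$.

**LEMMA 5.1.** *Let $E$ contain at least $N/2$ indices, and let $\mu=\langle\psi,\mathbf 1_E\rangle>0$. Suppose that positive numbers $\Psi,\Gamma,V$ and $\zeta\le1$ satisfy the following conditions.*

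(a) *For $i\in E$: $u^d[i]=5/2$ and $\psi[i]\le\Psi$.*

(b) *For $i\notin E$: $u^d[i]=\frac12+\psi[i]\theta_i$ with $|\theta_i|\le1$. Moreover,*
$$\frac1N\sum_{i\notin E}\big(\tfrac12\psi[i]+2\psi[i]^2\big)\le\frac\mu{32}.$$

(c) *For each $l=-1,0,\dots,\lfloor1/\zeta\rfloor-1$ there is $i\notin E$ with $\theta_i=l\zeta$ and $V\le\psi[i]\le\Gamma V$.*

(d) *$512\,\Gamma V\zeta^2\le\mu$ and $V\zeta\ge8M_*$.*

*Put $t_*=\min\{\frac12,\frac1\mu,\frac1{2\mu\Psi}\}$. Apply Algorithm 3.1 to (19) with CG steps, A.4, and $\epsilon\le1/6$. Then for all $k\le t_*V\zeta/8$, step $k$ is accepted and*

$$
\chi_k>\frac16,\qquad F(u_k)-\min F\ge\frac1{11(1+\mu^2)} ,
$$

*where the minimum is over the feasible set.*

*Proof.* We show by induction that each of these steps is accepted and has the form $-t_kv_k$, where

$$
t_k\le\frac8{V\zeta},\qquad\frac{\mu t_k}{32}\le\xi_{k+1}-\xi_k\le\mu t_k,\qquad0\le u_{k+1}[i]-u_k[i]\le\frac{t_k}2\quad(i\in E).\tag{20}
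$$

Suppose this holds for $j<k$. Then $\sum_{j<k}t_j\le t_*$. Hence $0\le\xi_k\le\min\{1,1/(2\Psi)\}$, and $1/2\le u_k[i]\le3/4$ on $E$.

For $i\in E$ it follows that

$$
-2\le g_k[i]\le-1,\qquad\tfrac14\le D_k[i]\le\tfrac12,\qquad\tfrac1{16}\le-v_k[i]\le\tfrac12 .
$$

In particular $\chi_k\ge1/(4\sqrt2)>1/6$. For $i\notin E$,

$$
g_k[i]=u_k[i]-\tfrac12+\psi[i](\xi_k-\theta_i),\tag{21}
$$

so $|v_k[i]|\le\frac12+2\psi[i]$. With (b) we obtain $\mu/32\le-\langle\psi,v_k\rangle\le\mu$.

By (c) there is $i\notin E$ with $V\le\psi[i]\le\Gamma V$ and $\zeta\le\xi_k-\theta_i<2\zeta$. Put $x_j=u_j[i]-\frac12$. By (21), for $j<k$,

$$
x_{j+1}=(1-t_jD_j[i]^2)x_j-t_jD_j[i]^2\psi[i](\xi_j-\theta_i).
$$

Since $t_j\le1$, step $j$ increases the negative part of $x_j$ by at most $t_j\psi[i](\xi_j-\theta_i)_+$. By (20), the lengths $t_j$ of the steps with $\xi_j>\theta_i$ sum to at most $64\zeta/\mu$. As $x_0=0$, we get

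$$
x_k\ge-\Gamma V\cdot2\zeta\cdot64\zeta/\mu\ge-\tfrac14 .
$$

Consequently $g_k[i]\ge V\zeta-\frac14\ge V\zeta/2$ and $D_k[i]\ge\frac14$. So $M_k\ge V\zeta/8\ge M_*$. Lemma 4.2(i) and the bounds on $v_k$ now give (20) for step $k$.

Finally, let $t=1/(4(1+\mu^2))$. The point $u_k+t\mathbf 1_E$ is feasible, and

$$
F(u_k+t\mathbf 1_E)-F(u_k)\le-\tfrac t2+\tfrac12t^2(1+\mu^2)=-\tfrac38t .
$$

This proves the bound on the optimality gap. □

**THEOREM 5.3.** *For $N\ge\kappa$ there is a problem (19) satisfying A.1–A.3 with $L=\Delta=3$ on which every execution of Algorithm 3.1 with CG steps, A.4, and $\epsilon\le1/6$ has*

$$
T\ge\frac1{512}\Big(\frac N{6400}\Big)^{1/(2q+1)}.
$$

*Proof.* Define $V$ by $V^{q+1/2}=N/6400$, and let $\zeta=1/(32\sqrt V)$. For large $N$ we have $V\ge1$. Condition (c) asks for $r=\lfloor1/\zeta\rfloor+1\le33\sqrt V$ thresholds. Assign them to $r$ indices, with $\psi[i]=V$ and $u^d[i]$ as in (b). Let $E$ consist of the other indices, with $\psi[i]=1$ and $u^d[i]=5/2$.

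Then $rV^q/N\le33/6400$ and $1/2\le\mu\le1$. The left side of the inequality in (b) is at most $3rV^2/N\le1/64$. We may take $\Psi=\Gamma=1$, so that $t_*=1/2$, and (d) holds for large $N$. Also $1+\|\psi\|_q\|\psi\|\le3$ and $F(u_0)\le3$. Lemma 5.1 gives $T\ge V\zeta/16=\sqrt V/512$. □

The Hessian of this problem is a rank-one perturbation of the identity, with condition number at most three, so the delay is not caused by ill-conditioning. It is not caused by the stopping test either, since the optimality gap stays above $1/22$ during these steps.

## 6. An optimal control example

The data in Section 5 depend on $N$. We now obtain the quadratic growth rate by refining the mesh for one fixed problem.

Let $\Omega=(-\frac12,\frac12)^d$ and $0<\alpha<d/2$. Let $\psi$ be a measurable function such that, for some $c_1,c_2>0$,

$$
0\le\psi(x)\le c_2|x|^{-\alpha}\ \text{ in }\Omega,\qquad\psi(x)\ge c_1|x|^{-\alpha}\ \text{ near }0.\tag{22}
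$$

With $y_d=\frac12\int_\Omega\psi$ and $u^d\in L^2(\Omega)$, consider

$$
\begin{array}{rl}\text{minimize}&\frac12(y-y_d)^2+\frac12\int_\Omega(u-u^d)^2\,dx\\ \text{subject to}&y=\int_\Omega\psi u\,dx,\quad0\le u\le1.\end{array}\tag{23}
$$

At level $\ell$, restrict $u$ to be constant on each of the $N=2^{d\ell}$ dyadic cubes of side $h=2^{-\ell}$, and start from $u_0=1/2$. Up to an additive constant, the discrete objective is (19) with $\psi$ and $u^d$ replaced by their cell averages. In this section the constants may also depend on the data of (23).

**THEOREM 6.1.** *Let (22) hold. Use CG steps, with parameters and constants in A.4 that do not depend on $\ell$, and fix $\epsilon\le1/6$.*

(i) *For every $u^d\in L^2(\Omega)$ we have $T\le N^{\alpha/(2d+\alpha)+o(1)}$ as $\ell\to\infty$.*

(ii) *There is one function $u^d$, with $|u^d|\le\frac52+\psi$, such that $T\ge cN^{\alpha/(2d+\alpha)}$ for all large $\ell$.*

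*Proof.* Averaging over cells does not increase $L^q$ norms. So A.2 and A.3 hold uniformly in $\ell$ for every $q\in[2,d/\alpha)$. Part (i) follows from Theorem 4.3 by letting $q$ tend to $d/\alpha$.

For (ii), let $Z=(-2^{-\ell_0},2^{-\ell_0})^d$, $E=\Omega\setminus Z$, and $\mu=\int_E\psi$. Since $\psi\in L^2$, we can fix $\ell_0\ge2$ so that $\mu>0$ and

$$
\int_Z\big(\tfrac12\psi+2\psi^2\big)\le\mu/32.
$$

Let $\Psi=\sup_E\psi$. For a constant $\rho$ to be chosen, put

$$
\rho_\ell=\rho\,2^{-2d\ell/(2d+\alpha)},\qquad Z_\ell=\{x:\rho_{\ell+1}<|x|<\rho_\ell\},\qquad V_\ell=c_1\rho_\ell^{-\alpha}.
$$

The shells $Z_\ell$ are disjoint. For large $\ell$ they lie in $Z$, and $V_\ell\le\psi\le\Gamma V_\ell$ on $Z_\ell$, with $\Gamma$ independent of $\ell$ and $\rho$. Let $\zeta_\ell=(\mu/(512\Gamma V_\ell))^{1/2}$.

For large $\ell$, the number of thresholds required by Lemma 5.1(c) is at most

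$$
\kappa\sqrt{V_\ell}\le\kappa\rho^{-\alpha/2}N^{\alpha/(2d+\alpha)}.
$$

The ratio $\rho_{\ell+1}/\rho_\ell$ is constant and $2^\ell\rho_\ell\to\infty$. So, for large $\ell$, the number of whole cells of level $\ell$ in $Z_\ell$ is at least

$$
c(2^\ell\rho_\ell)^d=c\rho^dN^{\alpha/(2d+\alpha)}.
$$

The constants in these two estimates do not depend on $\rho$. Fix $\rho$ so large that the second number exceeds the first.

For every large $\ell$, assign the required thresholds to distinct level-$\ell$ cells in $Z_\ell$. Let $\theta(x)$ equal the assigned threshold on each such cell, and let $\theta=0$ elsewhere. The shells are disjoint, so this defines one function with $|\theta|\le1$. Set

$$
u^d=\tfrac52\ \text{ on }E,\qquad u^d=\tfrac12+\psi\theta\ \text{ on }Z.
$$

We check the hypotheses of Lemma 5.1 at a large level $\ell$. The set $E$ is a union of at least half of the cells, and (a) is clear. On each cell of $Z$, the average of $\psi\theta$ is the average of $\psi$ times a number in $[-1,1]$. Together with Jensen's inequality this gives (b). On the cells selected at level $\ell$, that number is the assigned threshold, which gives (c). Finally, (d) holds by the choice of $\zeta_\ell$ and because $V_\ell\zeta_\ell\to\infty$. Hence

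$$
T\ge t_*V_\ell\zeta_\ell/8\ge cN^{\alpha/(2d+\alpha)}.\qquad\square
$$

Point tracking for elliptic equations (see, for example, [1]) leads to problems of this kind. Let $d=3$ and consider

$$
\begin{array}{rl}\text{minimize}&\frac12(y(0)-y_d)^2+\frac12\int_\Omega(u-u^d)^2\,dx\\ \text{subject to}&-\nabla^2y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad0\le u\le1.\end{array}\tag{24}
$$

**COROLLARY 6.1.** *Discretize only the control in (24), and let the algorithm be as in Theorem 6.1. There are $y_d\in\mathbb R$ and $u^d\in L^2(\Omega)$ for which $T=h^{-3/7+o(1)}$ as $h=2^{-\ell}\to0$.*

*Proof.* We have $y(0)=\int_\Omega\psi u$, where $\psi\ge0$ is the Green's function with pole at the origin. The maximum principle gives

$$
\frac1{4\pi|x|}-\frac1{2\pi}\le\psi(x)\le\frac1{4\pi|x|}.
$$

So (24) is (23) with $\alpha=1$, and $N^{1/7}=h^{-3/7}$. □

## 7. A mesh-independent step

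The lower bounds for CG steps exploit the fact that one cell shortens the step for all cells. This can be avoided by damping each component separately. The idea is not new: pointwise projections serve the same purpose in [13], and Hager, Mair, and Zhang [6] use a closely related rational scaling. We show that it removes all dependence on $N$, with the stopping test unchanged.

If $M_k<M_*$, use a CG step as before. If $M_k\ge M_*$, replace Step 2.2 by $s_k=s(t_k)$, where

$$
s(t)=-\frac{t\,v_k}{1+t\,w_k}\tag{25}
$$

and $t_k$ is the largest $t\in(0,1/M_*]$ with $|s(t)|_k\le\delta_k$. The new point is strictly feasible, because $D(u_k+s_k,g_k)=D_k/(1+t_kw_k)$.

**THEOREM 7.1.** *Under A.1–A.4 with $q=2$, the modified algorithm satisfies $T\le\kappa\epsilon^{-2}$.*

*Proof.* Accepted steps with $M_k<M_*$ decrease $F$ by at least $c\epsilon^2$, by the proof of Lemma 4.1. Consider a step (25), and let $\pi_k=-\langle g_k,s_k\rangle$. Since $1+t_kw_k\ge1$,

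$$
\|s_k\|^2\le\|D_k^{-1}s_k\|^2=t_k^2\Big\|\frac{D_kg_k}{1+t_kw_k}\Big\|^2\le t_k\pi_k.\tag{26}
$$

Hence $pred_k(s_k)\ge\pi_k/2$, and the model error in (5) is at most $(1-\eta)\pi_k/2$. The step is accepted and decreases $F$ by at least $\eta\pi_k/2$. Since no step is rejected at such a point, $\delta_k\ge\underline\delta$.

If $t_k<1/M_*$, then $|s_k|_k=\delta_k$, and (3) and (26) give $\pi_k\ge\underline\delta^2/\nu^2$. If $t_k=1/M_*$, then (F2) and (26) give

$$
\chi_{k+1}\le\Big\|\frac{D_kg_k}{1+t_kw_k}\Big\|+L\|s_k\|\le2\sqrt{\pi_k/t_k}.
$$

So either the algorithm stops at the next iterate or $\pi_k\ge\epsilon^2/(4M_*)$. The result follows from A.2. □

## 8. Conclusions

Under $L^2$ bounds alone, the convergence theorem of [3] cannot be strengthened to a mesh-independent iteration bound. This is so even for well-conditioned linear-quadratic problems with exact Hessians. In our setting, the factor $N^{1/2}$ suggested by norm equivalence is attained by steps that the theory allows. The conjugate-gradient steps of [3] do better, with sharp exponents $1/4$ in general and $1/5$ for quadratic objectives.

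The results are asymptotic, and the constants have not been optimized. The examples need gradients that become unbounded pointwise under refinement, so they do not conflict with [14] or with the small iteration counts reported in [3]. The lower bounds apply to any larger problem class, including one with nonlinear state equations. We have not extended the upper bounds to that class, and we do not know whether the factor $\mathcal L^{1/2}$ in Theorem 4.3 is necessary.
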